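# The minimal boundary layer of linear time-invariant tracking filters in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal of Hölder smoothness $\beta$ and its derivatives are tracked in white Gaussian noise of small intensity $\varepsilon$ by $d$ linear differential equations with constant coefficients. Put $h=\varepsilon^{2/(2\beta+1)}$ and $L=\beta\log(1/h)$, and allow a boundary layer of width $\Delta\ge \mathrm{const}\cdot h$. We prove that, as $\varepsilon\to0$ and $d\to\infty$, the best such filter has asymptotically the same maximal quadratic risk as the best one-sided kernel estimator with a window of width $(2\Delta/\pi)\arctan(\pi d/L)$. A bank of equally damped oscillators attains the bound. Within this class of filters, order $\log(1/\varepsilon)$ equations are necessary and sufficient to remove the logarithm from the boundary layer of Chow, Khasminskii and Liptser while keeping the optimal rates.

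**Keywords:** Gaussian white noise; On-line tracking; Boundary layer; Minimax risk; Exponential polynomial; Blaschke product.

## 1 Introduction and Main Result

Suppose that a signal $S(t)$, $t\ge0$, is observed through
$$dX_t=S(t)dt+\varepsilon dW_t,\qquad X_0=0, \tag{1.1}$$
where $W_t$ is a Wiener process. Fix an integer $k\ge1$ and numbers $0<\alpha\le1$, $\ell>0$, $c>0$. Let $H$ be the set of functions $\varphi\in C^{k-1}[0,\infty)$ with $|\varphi^{(k-1)}(t')-\varphi^{(k-1)}(t)|\le\ell|t'-t|^\alpha$. The signal belongs to
$$\Sigma=\Big\{S\in H:\ \sum_{j=0}^{k-1}|S^{(j)}(0)|\le c\Big\}.$$
Throughout,
$$\beta=k-1+\alpha,\qquad h=\varepsilon^{2/(2\beta+1)},\qquad L=\beta\log\frac1h=\frac{2\beta}{2\beta+1}\log\frac1\varepsilon,$$
and $\varepsilon$ is so small that $L\ge1$. The minimax rate for estimating $S^{(j)}(t)$ is $h^{\beta-j}$ (see [1], [2]).

Chow, Khasminskii and Liptser [1] attain these rates with the filter
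$$d\widehat S^{(j)}(t)=\widehat S^{(j+1)}(t)dt+\frac{q_{j+1}}{h^{j+1}}\big(dX_t-\widehat S^{(0)}(t)dt\big),\qquad j=0,\dots,k-1, \tag{1.2}$$
where $\widehat S^{(k)}\equiv0$ and the polynomial $x^k+q_1x^{k-1}+\dots+q_k$ is stable. The rates hold outside a boundary layer of width of order $hL$. Their lower bound for the width, Lemma 5.1 of [1], has order $h$, and compactly supported kernels attain that order. They attribute the extra logarithm to the unbounded support of the kernel of (1.2).

The same logarithm appears in the regression version of Liptser and Khasminskii [3]. Goldentayer and Liptser [4] adjust the constant in front of it through the gain, and remove the layer off-line by a backward pass. These papers do not say whether more equations, or coefficients depending differently on $\varepsilon$, can shorten the layer.

We answer this question for all filters
$$dZ_t=AZ_tdt+b\,dX_t,\qquad \big(\widehat S^{(0)}(t),\dots,\widehat S^{(k-1)}(t)\big)^{\mathsf T}=DZ_t,\qquad Z_t\in\mathbb R^d. \tag{1.3}$$
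The real matrices $A,b,D$ and the nonrandom vector $Z_0$ may depend in any way on $\varepsilon$ and the other parameters, but not on $t$. Time-varying and nonlinear filters are not covered. A filter (1.3) has the same bias after a jump of the signal from zero as after a start from rest. Its boundary layer therefore also measures how fast it recovers from a jump at an unknown moment.

The risk of (1.3) outside the layer $[0,hT]$ is
$$r=\sup_{t\ge hT}\ \sup_{S\in\Sigma}\ E\sum_{j=0}^{k-1}\Big[\frac{\widehat S^{(j)}(t)-S^{(j)}(t)}{h^{\beta-j}}\Big]^2. \tag{1.4}$$
Let $R_\varepsilon(d,T)$ be the infimum of $r$ over all filters with $d$ equations.

We compare it with the risk of the one-sided kernel estimators
$$\widehat S^{(j)}(t)=\frac1{h^{j+1}}\int_0^tK_j\Big(\frac{t-v}h\Big)dX_v.$$
Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and $J\varphi=\big((-1)^j\varphi^{(j)}(0)\big)_{j=0}^{k-1}$. The normalized stationary maximal risk of the kernel $K=(K_0,\dots,K_{k-1})^{\mathsf T}$ is
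$$\rho(K)=\|K\|^2+B(K)^2,\qquad B(K)=\sup_{\varphi\in H}\Big|\int_0^\infty K(u)\varphi(u)du-J\varphi\Big|.$$
The best risk for a moving window of width $h\tau$ is
$$R(\tau)=\inf\{\rho(K):\ K=0\text{ outside }[0,\tau]\}.$$
This function does not depend on $\varepsilon$. By Lemma 3.1 it is continuous and nonincreasing, $R(\infty)>0$, and
$$R(\tau)\sim\gamma\,\tau^{1-2k}\quad(\tau\to0),\qquad \gamma=(2k-1)\Big[\frac{(2k-2)!}{(k-1)!}\Big]^2. \tag{1.5}$$
Finally, put
$$w(T,d,L)=\frac{2T}\pi\arctan\frac{\pi d}L. \tag{1.6}$$

**Theorem 1.1.** *Fix $\delta>0$. Let $\varepsilon\to0$ and $d\to\infty$, with no relation assumed between them. Then, uniformly in $T\ge\delta$,*
$$R_\varepsilon(d,T)=(1+o(1))\,R\Big(\frac{2T}\pi\arctan\frac{\pi d}L\Big).$$
*The same is true if the infimum is taken only over real linear readouts of the banks*
$$dZ^n_t=-\frac{L+\log L+2\pi in}{hP}\,Z_t^n\,dt+dX_t,\qquad Z_0^n=0,\qquad |n|\le\frac{d-1}2, \tag{1.7}$$
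*with $0<P\le T$. One may take $P=T$ when $w(T,d,L)$ stays bounded.*

Since $Z^{-n}=\overline{Z^n}$, the bank consists of at most $d$ real equations. The narrowest layer compatible with a risk level $C$ has width
$$\Delta_\varepsilon(d,C)=h\inf\{T>0:\ R_\varepsilon(d,T)\le C\}.$$

**Corollary 1.2.** *(a) Let $C>R(\infty)$ be such that the root $\tau_C$ of $R(\tau)=C$ is unique. This excludes at most countably many $C$. Then, as $\varepsilon\to0$ and $d\to\infty$,*
$$\Delta_\varepsilon(d,C)\sim\frac{\pi\,\tau_C\,h}{2\arctan(\pi d/L)}.$$

*(b) Let $C>\rho(K)$ for the kernel $K$ of some stable filter (1.2). There are $c_1,c_2,\varepsilon_0>0$ such that, for all $d\ge k$ and $\varepsilon<\varepsilon_0$,*
$$c_1h\Big(1+\frac Ld\Big)\le\Delta_\varepsilon(d,C)\le c_2h\Big(1+\frac Ld\Big).$$

Thus the upper and lower bounds of [1] are the two ends of one scale. No bounded number of equations removes the logarithm, and a layer of order $h$ is possible exactly when $d$ is at least of order $\log(1/\varepsilon)$. With $d\sim L/\pi$ equations, for example, the layer is asymptotically twice the window of an equally accurate kernel estimator. If instead $T$ is fixed while $d\to\infty$ and $d=o(L)$, the optimal rate is lost by an explicit factor:
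$$R_\varepsilon(d,T)\sim\gamma\Big(\frac L{2dT}\Big)^{2k-1}.$$

Equally spaced resonators are classical in frequency-sampling filters [5], where a delay line cuts off the tail. François, Orvieto and Bach [6] use equally spaced, equally damped poles to approximate a pure delay, and prove a lower bound matching up to constants. Their criterion does not require an exponentially small tail, which is the constraint that produces the arctangent here.

Our lower bound rests on an inequality for exponential polynomials with arbitrary complex exponents. It is related in purpose to the Turán–Nazarov inequality [7], but it has to identify the exact constant in the exponent. Its tools, clearing the poles by a Blaschke product and averaging the logarithm over a circle, are standard in the theory of widths of analytic functions (see [8]).

Section 2 explains informally where (1.6) and (1.7) come from. Theorem 1.1 is proved in Section 3. Section 4 finds the exact limit of the risk for fixed $d$ and proves Corollary 1.2. The inequality for exponential polynomials is proved in the Appendix (Section 5).

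## 2 Heuristic Choice of the Filter Bank

This section is not used in the proofs. Measure time in units of $h$. A filter with distinct eigenvalues $-\lambda_1,\dots,-\lambda_d$ can realize any real kernel in the span of the functions $e^{-\lambda_nu}$. The orthogonal complement of this span in $L^2(0,\infty)$ is the range of the all-pass filter with transfer function
$$\Theta(z)=\prod_n\frac{\lambda_n-z}{\overline\lambda_n+z}. \tag{2.1}$$
If all $\operatorname{Re}\lambda_n$ are large, then at bounded frequencies $\Theta$ acts as a delay by $\sum_n2\operatorname{Re}\lambda_n/|\lambda_n|^2$. The span then imitates a moving window of this width, so we want the sum to be large.

On the other hand, the initial value of the signal exceeds the permitted error by a factor of order $h^{-\beta}=e^L$, and it must be forgotten by time $T$. This suggests $\operatorname{Re}\lambda_n\ge L/T$. Placing all the $\lambda_n$ near $L/T$ would give the width $2dT/L$. But nearly multiple eigenvalues create polynomial factors that delay the decay, and for $2d>L$ this window would even be longer than $T$.

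No such factors arise if the $\lambda_n$ are distinct and satisfy $e^{-\lambda_nT}=e^{-L}$, that is, $\lambda_n=(L+2\pi in)/T$. The $d$ such points nearest to the real axis give the width
$$\sum_{|n|<d/2}\frac{2LT}{L^2+4\pi^2n^2}\approx\frac{2T}\pi\arctan\frac{\pi d}L.$$
The lower bound must show that nothing is gained from other configurations, including multiple eigenvalues, slow modes with tiny coefficients, and cancellations between modes.

## 3 Proof of Theorem 1.1

Put $\xi(t)=h^{-\beta}S(ht)$ and $Y_t=h^{-\beta-1}X_{ht}$. Then $dY_t=\xi(t)dt+dW'_t$ with a standard Wiener process $W'$. The condition $S\in\Sigma$ becomes
$$\xi\in H,\qquad\sum_{j=0}^{k-1}h^{\beta-j}|\xi^{(j)}(0)|\le c.$$
We call such $\xi$ admissible.

The normalized output of (1.3) is $\int_0^tK(t-v)dY_v$ plus a nonrandom term due to $Z_0$. The admissible set is symmetric, so this term cannot decrease the maximal risk, and we take $Z_0=0$. Then
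$$r=\sup_{t\ge T}\ \sup_\xi\Big\{\int_0^t|K(u)|^2du+\Big|\int_0^tK(u)\xi(t-u)du-\big(\xi^{(j)}(t)\big)_{j=0}^{k-1}\Big|^2\Big\}. \tag{3.1}$$

An *exponential polynomial of order at most $d$* is a solution of $p(d/du)f=0$, where $p\ne0$ is a polynomial of degree at most $d$. By the Cayley–Hamilton theorem and the companion realization, $K$ is the kernel of a filter (1.3) if and only if all its components solve one such equation with real $p$.

We consider kernels with finite norm
$$\|K\|_*=\|K\|+\int_0^\infty(1+u)^\beta|K(u)|du.$$
Define the moment matrix and the dilations of $K$ by
$$M(K)=\Big(\int_0^\infty K_j(u)\frac{(-u)^l}{l!}du\Big)_{j,l=0}^{k-1},\qquad K^\theta_j(u)=\theta^{j+1}K_j(\theta u).$$
Dilations preserve the condition $M(K)=I$, and $\|K_j^\theta\|^2=\theta^{2j+1}\|K_j\|^2$. Let $K^\circ$ be the kernel supported on $[0,1]$ whose components are polynomials of degree less than $k$ there and which satisfies $M(K^\circ)=I$.

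**Lemma 3.1.** *(a) $B(K)<\infty$ if and only if $M(K)=I$. In that case, if $\|K^{[n]}-K\|_*\to0$, the kernels $F^{[n]}=M(K^{[n]})^{-1}K^{[n]}$ satisfy $M(F^{[n]})=I$, $\|F^{[n]}-K\|_*\to0$ and $\rho(F^{[n]})\to\rho(K)$.*

*(b) The supremum defining $B(K)$ may be restricted to compactly supported $\varphi\in H$.*

*(c) For $\theta\ge1$, $B(K^\theta)\le B(K)$ and $\rho(K^\theta)\le\theta^{2k-1}\rho(K)$.*

*(d) $R$ is finite, continuous and nonincreasing on $(0,\infty)$, it satisfies (1.5), and $R(\infty)=\inf_K\rho(K)>0$.*

*Proof.* (a) The set $H$ contains all polynomials of degree less than $k$, so $M(K)=I$ is necessary. Each $\varphi\in H$ differs from its Taylor polynomial of degree $k-1$ at zero by at most $\ell u^\beta$. This gives sufficiency. It also gives $|B(F)-B(K)|\le\ell\|F-K\|_*$ whenever $M(F)=M(K)=I$. Since $M(K^{[n]})\to I$, the rest follows.

(b) Given $\varphi\in H$, replace it on $[n,\infty)$ by its Taylor polynomial $p_n$ of degree $k-1$ at $n$. The resulting function is in $H$. Subtract from it $p_n(u)\chi(u/\nu)$, where $\nu\ge n$ and $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ on $[0,1]$, $\chi=1$ on $[2,\infty)$.

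For fixed $n$, the $(k-1)$-th derivative of the subtracted term is $O(1)$ and has Lipschitz constant $O(1/\nu)$. Its Hölder constant is therefore $O(\nu^{-\alpha})$. Taking $\nu=\nu(n)$ large, we obtain compactly supported $\varphi_n\in(1+1/n)H$ which equal $\varphi$ on $[0,n]$ and are $O((1+u)^\beta)$ uniformly in $n$. Dominated convergence completes the argument.

(c) If $\varphi\in H$, then $\psi(u)=\theta^\beta\varphi(u/\theta)$ is in $H$. The $j$-th component of $\int K^\theta\varphi-J\varphi$ is $\theta^{j-\beta}$ times that of $\int K\psi-J\psi$, and $j<\beta$.

(d) Dilations of $K^\circ$ show that $R$ is finite. By (c), $R(\tau)\le R(\tau/\theta)\le\theta^{2k-1}R(\tau)$ for $\theta\ge1$, which gives continuity. Applying (a) to truncations gives $R(\infty)=\inf_K\rho(K)$. For a compactly supported $\varphi\in H$ with $J\varphi\ne0$, the inequality $|J\varphi|\le B(K)+\|K\|\|\varphi\|$ shows that this infimum is positive.

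By orthogonal projection, $K^\circ_{k-1}$ has the least norm among functions on $[0,1]$ with the same first $k$ moments. It is a multiple of the shifted Legendre polynomial of degree $k-1$, which gives $\|K^\circ_{k-1}\|^2=\gamma$. Hence $R(\tau)\ge\gamma\tau^{1-2k}$. By (c), $\rho((K^\circ)^{1/\tau})\sim\gamma\tau^{1-2k}$ as $\tau\to0$. □

**Lemma 3.2.** *Let a filter have kernel $K$ and risk (3.1).*

*(a) If $r<\infty$, then $K$ decays exponentially, $\rho(K)\le r$, and*
$$\Big|\int_t^\infty K(u)du\Big|\le\frac{\sqrt r}c\,e^{-L},\qquad t\ge T. \tag{3.2}$$

*(b) If $K$ decays exponentially and $M(K)=I$, then*
$$r\le\|K\|^2+\Big(B(K)+ce^L\sup_{t\ge T}\int_0^\infty(1+u)^{k-1}|K(t+u)|du\Big)^2. \tag{3.3}$$

*Proof.* (a) By (3.1), $\|K\|^2\le r$, and a square integrable exponential polynomial decays exponentially. Let $\varphi\in H$ have compact support and let $t$ be large. The signal $\xi(v)=\varphi(t-v)$, continued beyond $t$ by its Taylor polynomial, has zero initial values and is admissible. Letting $t\to\infty$ and using Lemma 3.1(b), we get $\rho(K)\le r$.

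In particular $M(K)=I$. So the bias on the admissible constant signal $\xi\equiv ce^L$ is $-ce^L\int_t^\infty K$. This proves (3.2).

(b) Continue an admissible $\xi$ to negative times by its Taylor polynomial at zero. Then $\xi(t-\cdot)\in H$, and $|\xi(-u)|\le ce^L(1+u)^{k-1}$ for $u\ge0$. Now write $\int_0^t=\int_0^\infty-\int_t^\infty$ in the bias term of (3.1). □

The next lemma is the main step of the lower bound. It says that a kernel which is as small as (3.2) after time $T$ is, in the limit, already zero after time $w(T,d,L)$.

**Lemma 3.3.** *Let $\kappa_n$ be real exponential polynomials of order at most $d_n$ which converge weakly to $\kappa$ in $L^2(0,\infty)$. Put $g_n(u)=\int_u^\infty\kappa_n$. Suppose that*
$$g_n(0)=O(1),\qquad\sup_{u\ge T_n}|g_n(u)|=O(e^{-L_n}),$$
*where $L_n\to\infty$, $L_n/T_n\to\infty$ and $w(T_n,d_n,L_n)\to\tau\in[0,\infty)$. Then $\kappa=0$ a.e. on $(\tau,\infty)$, and $\int_0^{T_n}\kappa_np\to\int_0^\tau\kappa p$ for every polynomial $p$.*

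*Proof.* The norms $\|\kappa_n\|$ are bounded, so $g_n(u)=O(1+\sqrt u)$ uniformly in $n$. The functions $f_n(u)=e^{-u}g_n(u)$ have order at most $d_n$. The quantities $N$ of Lemma 5.1 formed from $f_n,T_n,L_n$ are therefore bounded by some $N_0$. Put $\Phi_n(z)=\int_0^{T_n}f_n(u)e^{zu}du$. By (5.2), for each fixed $s>0$,
$$\limsup_n\ \sup_{\operatorname{Re}z=s}|\Phi_n(z)|\le N_0s^{-1/2}e^{s\tau}.$$

Let $\psi$ be a smooth function which vanishes on $[0,\tau']$ for some $\tau'>\tau$ and coincides with a polynomial, possibly zero, for large $u$. Put $\psi_1(u)=e^u\psi'(u)$. On the line $\operatorname{Re}z=s>1$, the Laplace transform of $\psi_1$ is bounded in modulus by $|z|^{-2}\int|\psi_1''(u)|e^{-su}du$. Parseval's identity for $f_ne^{su}\mathbf 1_{[0,T_n]}$ and $\psi_1e^{-su}$ gives
$$\limsup_n\Big|\int_0^{T_n}g_n\psi'\Big|\le\frac{N_0}{2s^{3/2}}\int_{\tau'}^\infty|\psi_1''(u)|e^{-s(u-\tau)}du.$$
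The right side tends to zero as $s\to\infty$. Also $g_n(T_n)\psi(T_n)\to0$, because $T_n=o(L_n)$. Integration by parts yields
$$\int_0^{T_n}\kappa_n\psi\to0. \tag{3.4}$$

If $\chi$ is smooth and has compact support in $[0,\infty)$, integration by parts gives $\int_{T_n}^\infty\kappa_n\chi=O(e^{-L_n})$. Hence
$$\int_0^{T_n}\kappa_n\chi\to\int_0^\infty\kappa\chi. \tag{3.5}$$
Comparing (3.4) and (3.5) shows that $\kappa=0$ on $(\tau,\infty)$. Every polynomial is a sum $\psi+\chi$ of functions of these two kinds, which proves the last assertion. □

The converse is an approximation result. Let $E$ be the span of the functions $e^{-(\Lambda+2\pi in)u/T}$, $|n|\le m$, and let $\Pi$ be the orthogonal projection of $L^2(0,\infty)$ onto $E$. The space $E$ is closed under complex conjugation, so $\Pi$ preserves real functions. Every $f\in E$ satisfies
$$f(u+T)=e^{-\Lambda}f(u). \tag{3.6}$$

**Lemma 3.4.** *Suppose that $\Lambda/T\to\infty$ and $w(T,2m+1,\Lambda)\to\tau\in(0,\infty)$. Then $\|\Pi\kappa-\kappa\|_*\to0$ for every square integrable $\kappa$ vanishing outside $[0,\tau]$.*

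*Proof.* Put $a=\Lambda/T$, $\omega_n=2\pi n/T$ and $\lambda_n=a+i\omega_n$, and define $\Theta$ by (2.1). Then
$$\Theta(iy)=e^{-i\vartheta(y)},\qquad\vartheta(y)=2\sum_{|n|\le m}\arctan\frac{y-\omega_n}a,\qquad\vartheta(0)=0.$$
Let $U$ be the unitary operator in $L^2(\mathbb R)$ that multiplies the Fourier transform $\int f(u)e^{-iyu}du$ by $\Theta(iy)$. A function in $L^2(0,\infty)$ is orthogonal to $E$ exactly when its Laplace transform vanishes at all the $\lambda_n$. By the Paley–Wiener theorem, $E^\perp=UL^2(0,\infty)$. Therefore
$$\kappa-\Pi\kappa=U\,\mathbf 1_{(0,\infty)}\,U^{-1}\kappa. \tag{3.7}$$

We have $\vartheta'(y)=\sum_n2a/(a^2+(y-\omega_n)^2)$. As a function of $\omega_n$, the summand has total variation $4/a$. Comparing the sum with an integral, and writing $\Omega=\pi(2m+1)/T$, we get
$$\Big|\vartheta'(y)-\frac T\pi\Big(\arctan\frac{\Omega-y}a+\arctan\frac{\Omega+y}a\Big)\Big|\le\frac4a.$$
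The subtracted expression is largest at $y=0$, where it equals $w(T,2m+1,\Lambda)$. So $\vartheta'$ is uniformly bounded and $\vartheta'(0)\to\tau$.

Each derivative of $(1+v^2)^{-1}$ is bounded by a constant multiple of that function. Hence $\vartheta^{(l+1)}=O(a^{-l}\vartheta')$ for every $l\ge1$. It follows that $\vartheta(y)\to\tau y$ for each $y$, and that each derivative of $e^{\pm i\vartheta}$ is uniformly bounded.

By the first fact, $U^{-1}\kappa$ converges in $L^2(\mathbb R)$ to $\kappa(\cdot+\tau)$, which vanishes on $(0,\infty)$. So $\|\kappa-\Pi\kappa\|\to0$ by (3.7).

By the second fact and the Leibniz rule, $U$ and $U^{-1}$ are uniformly bounded in $L^2(\mathbb R,(1+u^2)^\nu du)$ for every integer $\nu\ge0$. By (3.7), $\kappa-\Pi\kappa$ is bounded in each of these spaces. The Cauchy–Schwarz inequality now shows that it tends to zero in each of them, and hence in the norm $\|\cdot\|_*$. □

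*Proof of Theorem 1.1.* It suffices to consider sequences with $\varepsilon\to0$, $d\to\infty$ and $T\ge\delta$ along which $w=w(T,d,L)$ has a limit $\tau\in[0,\infty]$. Since $\arctan x\ge\frac\pi4\min(1,x)$,
$$\frac LT\ge\frac{\min(L,\pi d)}{2w}. \tag{3.8}$$
Thus $L/T\to\infty$ if $\tau<\infty$. By the concavity of the arctangent, replacing $d$ and $L$ by asymptotically equivalent numbers multiplies $w$ by $1+o(1)$.

**1. We show that $\liminf R_\varepsilon(d,T)\ge R(\tau)$, where $R(0)=\infty$.** For $\tau=\infty$ this follows from Lemmas 3.2(a) and 3.1(d).

Let $\tau<\infty$, and take a subsequence of filters whose risks tend to a finite limit $r_0$. Passing to a further subsequence, we may assume that their kernels converge weakly in $L^2$ to some $K$. By Lemma 3.2(a), each component satisfies the hypotheses of Lemma 3.3, its integral being $0$ or $1$. So $K$ vanishes outside $[0,\tau]$.

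For each compactly supported $\varphi\in H$, Lemma 3.2(a) and weak convergence give
$$\|K\|^2+\Big|\int K\varphi-J\varphi\Big|^2\le r_0.$$
By Lemma 3.1(b), $R(\tau)\le\rho(K)\le r_0$. Note that this step uses $d\to\infty$ only to obtain $L/T\to\infty$.

**2. We prove the upper bound for $0<\tau\le\infty$.** First let $\tau<\infty$, and let $K$ vanish outside $[0,\tau]$ and have $\rho(K)<\infty$. Take
$$\Lambda=L+\log L,\qquad m=\lfloor(d-1)/2\rfloor,\qquad F=M(\Pi K)^{-1}\Pi K, \tag{3.9}$$
where $\Pi$ acts componentwise. The components of $F$ are real elements of $E$. So $F$ is the kernel of a readout of (1.7) with $P=T$.

By Lemmas 3.4 and 3.1(a), $\|F-K\|_*\to0$ and $\rho(F)\to\rho(K)$. By (3.6), for $t\ge T$,
$$e^L\int_0^\infty(1+u)^{k-1}|F(t+u)|du\le\frac1L\int_0^\infty(1+u)^{k-1}|F(u)|du. \tag{3.10}$$
The right side tends to zero, so (3.3) gives $\limsup r\le\rho(K)$. Minimizing over $K$, we obtain $\limsup R_\varepsilon(d,T)\le R(\tau)$.

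If $\tau=\infty$, fix $\tau'\in(0,\infty)$ and apply the construction with $T$ replaced by the number $P$ for which $w(P,d,L)=\tau'$. Eventually $P\le T$, so the upper limit is at most $R(\tau')$. Now let $\tau'\to\infty$.

Since $R$ is positive and continuous on $(0,\infty]$, Steps 1 and 2 prove the theorem for $\tau>0$.

**3. We prove the upper bound for $\tau=0$.** Put $T'=T/w$, so that $w(T',d,L)=1$. Construct $F$ by (3.9) from $K^\circ$, with $T'$ in place of $T$. Use the kernel $F^\theta$ with $\theta=1/w$. It is the kernel of a readout of (1.7) with $P=T$.

Inequality (3.10) holds for $F^\theta$, with right side $O(\theta^{k-1})$. Also $B(F^\theta)\le B(F)=O(1)$. By (3.3),
$$r\le\sum_{j=0}^{k-1}\theta^{2j+1}\|F_j\|^2+O(\theta^{2k-2})=(\gamma+o(1))\,w^{1-2k}.$$

**4. We prove the matching lower bound for $\tau=0$.** By (3.8) and $T\ge\delta$, both $1/w$ and $T'$ are $O(L)$. By Step 3 it suffices to consider filters with $r=O(w^{1-2k})$. For the kernel $K$ of such a filter put
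$$\kappa_\varepsilon(u)=w^kK_{k-1}(wu).$$
Then $\|\kappa_\varepsilon\|^2\le w^{2k-1}r=O(1)$, and $\int_0^\infty\kappa_\varepsilon$ equals $0$ or $1$. By (3.2),
$$\sup_{u\ge T'}\Big|\int_u^\infty\kappa_\varepsilon\Big|=O(w^{-1/2}e^{-L})=O\big(e^{-(L-\log L)}\big).$$
Take a subsequence realizing $\liminf w^{2k-1}r$ along which $\kappa_\varepsilon$ has a weak limit $\kappa$. Apply Lemma 3.3 with $T'$ and $L-\log L$. It shows that $\kappa$ vanishes outside $[0,1]$, and that its moments are the limits of the moments of $\kappa_\varepsilon$ over $[0,T']$.

To find these moments, use the signals
$$\xi(t)=\frac{h^{-\alpha/2}}{l!}\Big(\frac{t-T}w\Big)^l,\qquad 0\le l<k.$$
They are admissible for small $\varepsilon$, since $h^{\beta-j}\le h^\alpha$ and $h^{\alpha/2}L^k\to0$. The last component of the bias in (3.1) at $t=T$ gives
$$\Big|\int_0^{T'}\kappa_\varepsilon(u)\frac{(-u)^l}{l!}du-\mathbf 1_{\{l=k-1\}}\Big|\le h^{\alpha/2}w^{k-1}\sqrt r\to0.$$
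So $\kappa$ has the same first $k$ moments as $K^\circ_{k-1}$. Therefore $\liminf w^{2k-1}r\ge\|\kappa\|^2\ge\gamma$. Together with Step 3 and (1.5), this completes the proof. □

## 4 Filters with a Fixed Number of Equations

For fixed $d$ the natural width of the layer is of order $hL$. For $\lambda>0$, let $\mathcal K_d(\lambda)$ be the set of kernels with $\rho(K)<\infty$ which solve $p(d/du)K=0$ for some real polynomial $p\ne0$ of degree at most $d$ whose roots all have real part at most $-\lambda$.

**Theorem 4.1.** *Let $d$ be fixed, $\varepsilon\to0$ and $L/T\to\lambda\in(0,\infty)$. Then, with $\inf\emptyset=\infty$,*
$$R_\varepsilon(d,T)\to\inf\{\rho(K):\ K\in\mathcal K_d(\lambda)\}.$$
*The set $\mathcal K_d(\lambda)$ is empty for $d<k$. The set $\mathcal K_k(\lambda)$ consists exactly of the kernels of those filters (1.2) for which all roots of $x^k+q_1x^{k-1}+\dots+q_k$ have real part at most $-\lambda$.*

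In this regime, then, the family (1.2) is asymptotically optimal among all filters (1.3) with $k$ equations, including the constants in both the risk and the layer.

*Proof.* **1.** Let $K\in\mathcal K_d(\lambda)$ and $\theta>1$. Then $K^\theta(u)=O(e^{-\lambda'u})$ for some $\lambda'>\lambda$, and $e^{L-\lambda'T}\to0$. By (3.3),
$$\limsup R_\varepsilon(d,T)\le\rho(K^\theta)\le\theta^{2k-1}\rho(K).$$
Letting $\theta\downarrow1$ gives the upper bound.

**2.** Take a subsequence of filters whose risks tend to $r_0<\infty$ and whose kernels converge weakly to $K$. Normalize their characteristic polynomials so that the coefficient vectors have unit length. Along a further subsequence these polynomials converge to some $p\ne0$ of degree at most $d$. Then $p(d/du)K=0$ on $(0,\infty)$ in the sense of distributions.

So $K$ is a square integrable exponential polynomial, and it decays exponentially. As in Step 1 of Section 3, $\rho(K)\le r_0$. In particular $M(K)=I$.

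It remains to locate the exponents of $K$. Fix $j$. Let $g_\varepsilon(u)$ be the integral over $(u,\infty)$ of the $j$-th component of the filter's kernel, and let $g(u)=\int_u^\infty K_j$. Then $g_\varepsilon(0)=g(0)$, $g_\varepsilon\to g$ pointwise, and $g_\varepsilon(u)=O(1+\sqrt u)$ uniformly.

Apply Lemma 5.1 to $e^{-u}g_\varepsilon(u)$, with $L+T$ in place of $L$. By (3.2) the quantity $N$ is bounded. By (5.1), the entire functions
$$\int_0^Tg_\varepsilon(u)e^{(z-1)u}du$$
are locally uniformly bounded in the strip $0<\operatorname{Re}z<1+\lambda$. Since $T\to\infty$, they converge for $0<\operatorname{Re}z<1$ to the rational function $\int_0^\infty g(u)e^{(z-1)u}du$.

By Vitali's theorem this rational function has no pole in the whole strip. A term $u^le^{-\mu u}$ of $K_j$ with $0<\operatorname{Re}\mu<\lambda$ would produce a pole at $1+\mu$. Hence $K\in\mathcal K_d(\lambda)$, which proves the lower bound.

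**3.** Let $K\in\mathcal K_d(\lambda)$, and take the corresponding $p$ monic. The Laplace transform of $K_j$ is $P_j/p$ with $\deg P_j<\deg p$. The condition $M(K)=I$ says that
$$P_j(z)\equiv z^jp(z)\pmod{z^k},\qquad j=0,\dots,k-1.$$
Since $p(0)\ne0$, the case $j=k-1$ forces $\deg p\ge k$. If $\deg p=k$, these congruences determine all the $P_j$.

The kernel of (1.2) with characteristic polynomial $p$ is annihilated by $p(d/du)$. It also satisfies $M(K)=I$, because its bias on a polynomial signal of degree less than $k$ solves a stable homogeneous system and so tends to zero. It is therefore the kernel determined by $p$. □

*Proof of Corollary 1.2.* (a) Let $0<\tau'<\tau_C<\tau''$. Choose $T'$ and $T''$ so that $w(T',d,L)=\tau'$ and $w(T'',d,L)=\tau''$. Both are at least $\tau'$. By Theorem 1.1,
$$R_\varepsilon(d,T')\to R(\tau')>C,\qquad R_\varepsilon(d,T'')\to R(\tau'')<C.$$
Since $R_\varepsilon(d,T)$ is nonincreasing in $T$, eventually $hT'\le\Delta_\varepsilon(d,C)\le hT''$. Now let $\tau',\tau''\to\tau_C$.

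(b) The ratio of $w(T,d,L)$ to $T/(1+L/d)$ lies between two positive absolute constants. If the lower bound failed, there would be a sequence with $\varepsilon\to0$, $w\to0$ and $R_\varepsilon(d,T)\le C$. By (3.8), $L/T\to\infty$ whether or not $d$ is bounded. This contradicts Step 1 of Section 3.

For the upper bound, note that $R(\infty)\le\rho(K)<C$. So $R(\tau)<C$ for some finite $\tau$, and Theorem 1.1 gives the bound for all $d\ge d_0$ and small $\varepsilon$. For $k\le d<d_0$ use the given filter (1.2). By (3.3), its risk is below $C$ for small $\varepsilon$ when $T$ is a sufficiently large multiple of $L$. □

## 5 Appendix

The following inequality is non-asymptotic. Beyond square integrability, it assumes nothing about the location, separation or multiplicity of the exponents.

**Lemma 5.1.** *Let $f\in L^2(0,\infty)$ be a complex exponential polynomial of order at most $d$, and let $T$ and $L$ be arbitrary positive numbers. Put $a=L/T$, $w=w(T,d,L)$ and*
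$$N^2=\int_0^\infty|f|^2du+e^{2L}\int_T^\infty|f|^2du,\qquad\Phi(z)=\int_0^Tf(u)e^{zu}du.$$
*Then, with $s=\operatorname{Re}z$,*
$$|\Phi(z)|\le\frac N{\sqrt s}\Big(\frac{a+s}{a-s}\Big)^d,\qquad0<s<a, \tag{5.1}$$
$$|\Phi(z)|\le\frac N{\sqrt s}\exp\Big\{sw\Big(1+\frac{s^2}{a^2}\Big)\Big\},\qquad0<s\le\frac a2. \tag{5.2}$$

*Proof.* Multiplying $f$ by $e^{iyu}$ changes neither its order nor $N$. So it suffices to estimate $\Phi(s)$. We may assume $\Phi(s)\ne0$.

**1.** The integrals
$$F(z)=\int_0^\infty f(u)e^{zu}du,\qquad F_T(z)=\int_0^\infty f(T+u)e^{zu}du$$
extend to rational functions vanishing at infinity, and $\Phi=F-e^{Tz}F_T$. They have a common denominator of degree at most $d$, whose zeros $\lambda_n$, listed with multiplicity, lie in $\operatorname{Re}z>0$.

Define $\Theta$ by (2.1), and put $G=\Theta F$ and $G_T=e^L\Theta F_T$. These functions have no poles in $\operatorname{Re}z\ge0$. Since $|\Theta(iy)|=1$, Plancherel's theorem gives
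$$\frac1{2\pi}\int_{-\infty}^\infty\big(|G(iy)|^2+|G_T(iy)|^2\big)dy=N^2. \tag{5.3}$$
From $\Theta\Phi=G-e^{Tz-L}G_T$ we get
$$|\Theta\Phi|^2\le2\big(|G|^2+|G_T|^2\big)\exp\{2(T\operatorname{Re}z-L)_+\}. \tag{5.4}$$

**2.** Map the unit disc onto the right half-plane by $z=s(1+\zeta)/(1-\zeta)$. Fix $\eta\in(0,1)$, put $r_\eta=(1-\eta)/(1+\eta)$, and let $\langle\cdot\rangle$ denote the mean over the circle $\zeta=r_\eta e^{i\phi}$. We average the logarithm of (5.4) term by term.

By subharmonicity, $\langle\log|\Phi|\rangle\ge\log|\Phi(s)|$.

Each factor of $\Theta$ is, as a function of $\zeta$, an automorphism of the disc. If its zero is $\zeta_n$, then by Jensen's formula the mean of the logarithm of its modulus is $\log\max(r_\eta,|\zeta_n|)$. Hence, wherever the poles are,
$$\langle\log|\Theta|\rangle\ge d\log r_\eta.$$

The functions $\sqrt{2s}\,G/(1-\zeta)$ and $\sqrt{2s}\,G_T/(1-\zeta)$ are analytic in the closed disc. On $|\zeta|=1$ we have $|dy|=2s|1-\zeta|^{-2}d\phi$. By (5.3), the sum of their mean squares over the unit circle is $N^2$, so over the smaller circle it is at most $N^2$. Since $\langle\log|1-\zeta|\rangle=0$, the concavity of the logarithm gives
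$$\big\langle\log(|G|^2+|G_T|^2)\big\rangle\le\log\frac{N^2}{2s}.$$

Combining these three estimates with (5.4), we obtain
$$\log\frac{\sqrt s\,|\Phi(s)|}N\le d\log\frac{1+\eta}{1-\eta}+T\big\langle(\operatorname{Re}z-a)_+\big\rangle. \tag{5.5}$$

**3.** On the circle substitute $\tan(\phi/2)=\eta v$. Then
$$\operatorname{Re}z=\frac s\eta\cdot\frac{1+\eta^2v^2}{1+v^2},\qquad\frac{d\phi}{2\pi}=\frac{\eta\,dv}{\pi(1+\eta^2v^2)}.$$
Write $\sigma=s/a<1$ and $\eta=\sigma\mu$ with $0<\mu\le1$. The last term of (5.5) equals $TsV/\pi$, where
$$V=\int_{-\infty}^\infty\Big(\frac1{1+v^2}-\frac\mu{1+\eta^2v^2}\Big)_+dv.$$
For $\mu=1$ we have $V=0$, and (5.1) follows.

For (5.2), let $\sigma\le1/2$ and choose
$$x=\frac{\pi d}L,\qquad\mu=\frac1{1+x^2}.$$
Note that $\mu x\le\min(1/2,\arctan x)$. The integrand of $V$ is positive only for $v^2<x^2/(1-\sigma^2\mu)\le4x^2/3$. Using $(1+\eta^2v^2)^{-1}\ge1-\eta^2v^2$ on this interval, we find
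$$V\le\int_{-x}^x\Big(\frac1{1+v^2}-\mu\Big)dv+2\mu\eta^2x^3\le2\arctan x-2\mu x+\frac{\sigma^2}2\arctan x.$$
Since $2Ts\mu x/\pi=2d\eta$, this means
$$\frac{Ts}\pi V\le sw-2d\eta+\frac{\sigma^2}4sw.$$
Finally, $\eta\le\sigma\le1/2$ and $2d\eta\le sw$, so
$$d\log\frac{1+\eta}{1-\eta}\le2d\eta\Big(1+\frac{\eta^2}2\Big)\le2d\eta+\frac{\sigma^2}2sw.$$
Adding the last two inequalities bounds the right side of (5.5) by $sw(1+\sigma^2)$, which is (5.2). □
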